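\documentclass[conference]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{When Do Quasi-Group Codes Help? Capacity Results for the Modulo-$p^r$ Dirty MAC with Equal Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The noiseless $K$-user dirty multiple-access channel (MAC) over $\ZZ_{p^r}$ is studied, with independent uniform states and the same cost constraint for all users. We ask when quasi-group codes, or any other codes, can improve on group codes. For $r=2$ we express the capacity region, for every cost function, by a single-letter formula containing one constant that does not depend on the cost. The constant is a multi-letter quantity, which we bound but do not evaluate. For a range of costs it drops out. This gives closed-form capacity regions for two-user quaternary channels on which the single-user outer bound is not tight. For every $r$ and every one-to-one cost function, we show that group codes achieve capacity exactly once $K$ exceeds a threshold that depends on the alphabet and the constraint. We also show that the sum rate $1$ reported by Heidari, Shirani and Pradhan for an example with unequal costs is not achievable: the sum capacity there is at most $3/4$.
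\end{abstract}

\section{Introduction}
Suppose that a transmitter knows the state sequence of its channel in advance. For one user, the capacity is given by the formula of Gel'fand and Pinsker \cite{GP}. Their random binning extends to the MAC \cite{Jafar}, but it is then no longer optimal. Philosof and Zamir \cite{PZ} showed this for the binary two-user case of the \textit{dirty MAC}
\begin{equation}\label{eq:channel}
Y=\sum_{i=1}^K (X_i+S_i),
\end{equation}
in which user $i$ knows only $S_i$. Taking all bins to be cosets of one linear code, they reached the \textit{single-user bound}, which is the largest input entropy that the cost constraint allows.

Over $\ZZ_{p^r}$, linear codes are replaced by group codes, as in the work of Padakandla and Pradhan \cite{PP}. A group code must meet one covering condition for each quotient of the alphabet \cite{SP}, so its rate can fall below the single-user bound. Heidari, Shirani and Pradhan \cite{HSP} proposed binning with \textit{quasi-group codes} (QGCs), which are subsets of group codes that need not be closed under addition (see also \cite{HSP2}). These works give inner bounds. As far as we know, the capacity of \eqref{eq:channel} over $\ZZ_{p^r}$ has been found only in cases where it equals the single-user bound.

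This leaves a basic question. When group codes miss the single-user bound, is the loss due to the codes or to the channel? We study it for users with a common cost constraint. Let $[X]_t$ be $X$ modulo $p^t$, and put
\begin{equation}\label{eq:Phi}
g(X)=\min_{1\le t\le r}\frac rt H([X]_t),\qquad
\Phi(\theta)=\max_{X:\ \EE c(X)\le\tau}\big\{(1-\theta)g(X)+\theta H(X)\big\},\qquad 0\le\theta\le1 .
\end{equation}
Then $\Phi(0)$ is the group-code rate and $\Phi(1)$ is the single-user bound. We prove the following about the sum capacity $C_K$.
\begin{itemize}
\item Over $\ZZ_{p^2}$, $C_K=\Phi(\kappa_K)$ for all $c$ and $\tau$, where $\kappa_K\in(0,1)$ depends only on $p$ and $K$. We do not determine $\kappa_K$. For two users over $\ZZ_4$ it lies in $[1/2,3/4]$.
\item Over every $\ZZ_{p^r}$ with $r\ge2$ there is a dichotomy. If $\Phi$ is constant near $0$, then $C_K=\Phi(0)$ for all large $K$. Otherwise QGCs exceed $\Phi(0)$ for every $K$. Every one-to-one cost function falls in the first case.
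\item Two users can be enough. Give the symbols $0,1,2,3$ of $\ZZ_4$ the costs $0,a,1,a+1$, with $1<a\le5/3$ and $0<\tau<(a+1)/2$. Then $C_2=2h_b(\tau/(a+1))$, where $h_b$ is the binary entropy. This is strictly below the single-user bound.
\end{itemize}

The converses hold for arbitrary codes. Their main ingredient is a bound, uniform in the block length, on how fast a sum of independent vectors becomes uniform modulo $p^r$ when each vector is uniform modulo $p$. Its proof uses Ar{\i}kan's splitting of two copies of a variable into a sum and a fibre \cite{Arikan}, which is also central in \cite{GGMT}. The direct part combines the bins of \cite{HSP} with a conversion to an additive-noise channel, in the manner of Erez and Zamir \cite{EZ}. Yao and Jafar \cite{YJ} used that conversion to find the capacity of additive MACs with \textit{causal} state information, including one whose interference is a carry. In their setting a symbol-by-symbol converse suffices. The constant $\kappa_K$ is an entropic, multi-letter relative of the problem of choosing digits to minimize carries \cite{DSS}.

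Section II fixes the model and Section III states three lemmas. The capacity theorems are in Section IV, and the quaternary channel is treated in Section V. Section VI lists what remains open.

\section{Preliminaries and Problem Formulation}
\subsection{Notations}
Throughout, $p$ is prime, $q=p^r$, $r\ge2$ and $K\ge2$. Logarithms are to base $p$, so rates over $\ZZ_4$ are in bits. The residue $[x]_t\in\{0,\dots,p^t-1\}$ is taken coordinatewise, and $[x]_0=0$. We write $A^N$ for $N$ independent copies of $A$.

A \textit{labelled} vector is a random vector together with a jointly distributed finite random variable, its label. Entropies and mutual informations are always conditioned on the labels of the vectors that appear. Independence and copying refer to the pairs (vector, label). ``Uniform'' means uniform given each value of the label. An inequality that is linear in entropies and holds for independent vectors also holds for independent labelled vectors, by averaging over the labels.

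For $A$ with values in a finite abelian group $\mathcal B$, its \textit{deficiency} is $D(A)=\log|\mathcal B|-H(A)$. For independent $A,B,Z$ we use $H(A+B)\ge H(A)$ and two standard inequalities, from \cite{KV} and \cite{Tao} respectively:
\begin{align}
H(Z+A+B)+H(Z)&\le H(Z+A)+H(Z+B),\label{eq:KV}\\
H(A-B)&\le 3H(A+B)-H(A)-H(B).\label{eq:SD}
\end{align}

\subsection{Model}
All variables in \eqref{eq:channel} take values in $\ZZ_q$. The states are uniform, and independent across users and time. The messages $M_1,\dots,M_K$ are uniform, mutually independent, and independent of the states. Encoder $i$ computes $\mathbf X_i\in\ZZ_q^n$ from $M_i$ and its whole state sequence $\mathbf S_i$. The decoder sees only $\mathbf Y$.

All users have the same cost function $c:\ZZ_q\to[0,\infty)$ and the same budget $\tau\ge\min c$. A tuple $(R_1,\dots,R_K)$ is achievable if there are codes with $n\to\infty$, rates at least $R_i-o(1)$, vanishing average error probability, and $\frac1n\sum_j\EE c(X_{ij})\le\tau+o(1)$ for each $i$. The largest achievable sum rate is $C_K$. Our converses allow the encoders private randomness, and our direct part does not need it.

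\subsection{The Group-Code Rate and the Single-User Bound}
The term $t=r$ in \eqref{eq:Phi} shows that $g(X)\le H(X)$. Hence $\Phi$ is nondecreasing. It is also convex and continuous. We call $\Phi(0)$ the group-code rate, since it is obtained by using cosets of one subgroup as the bins of all users \cite{PP,SP}. This is also the case $\rho=0$ of the scheme in Section IV. The converse argument of \cite{PZ} gives $C_K\le\Phi(1)$.

\section{Hashing, Rounding and Mixing}
The first two lemmas are standard in substance and are proved in Appendix \ref{app:tools}. The first is an entropy form of the covering bound for group codes.

\begin{lem}[Hashing]\label{lem:hash}
Let $A$ be a labelled vector in $\ZZ_{p^s}^n$. For each $N$, let $\mathcal B$ be a finite abelian group with $p^s\mathcal B=0$. For all but a vanishing fraction of the homomorphisms $\pi:\ZZ_{p^s}^{nN}\to\mathcal B$,
\[
D(\pi A^N)=\max_{0\le u\le s}\big\{\log|\mathcal B/p^u\mathcal B|-NH([A]_u)\big\}+o(N).
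\]
\end{lem}

In particular, one $\pi$ serves any fixed number of vectors at once.

\begin{lem}[Rounding]\label{lem:round}
For each $N$, let $A$ be a labelled vector in $\ZZ_{p^s}^m$ with $m=O(N)$. Suppose that $D([A]_t)=o(N)$ for some fixed $t\le s$. Then $A$ can be coupled with a vector $\tilde A$, having the same label, such that $[\tilde A]_t$ is uniform and the expected number of nonzero coordinates of $\tilde A-A$ is $o(N)$. Moreover, $H(\tilde A-A)=o(N)$.
\end{lem}

We always round independent vectors independently. Doing so changes their entropies, and the entropy of their sum, by $o(N)$.

The third lemma is the key step. Put $d=\lceil(r-1)\log_2p\rceil+1$. For a positive integer $J$, put $\beta_J=d\,2^{-J}$ and $\lambda_J=r(J+1)^d$. Define
\[
\varepsilon_K=\inf_{J:\ \beta_J<1}\Big\{\beta_J+(1-\beta_J)\big(1-1/\lambda_J\big)^{K-1}\Big\}.
\]
Then $\varepsilon_K<1$ for every $K\ge2$. For fixed $q$, the choice $J+1=\lfloor K^{1/(d+1)}\rfloor$ gives
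\begin{equation}\label{eq:rate}
\varepsilon_K=O\big(e^{-K^{1/(d+1)}/r}\big).
\end{equation}

\begin{lem}[Mixing]\label{lem:mix}
Let $A_1,\dots,A_K$ be independent labelled vectors in $\ZZ_{p^s}^m$, where $s\le r$ and $m$ is arbitrary. If each $[A_i]_1$ is uniform and each $D(A_i)\le\Delta$, then $D(A_1+\dots+A_K)\le\varepsilon_K\Delta$.
\end{lem}
\begin{proof}
See Appendix \ref{app:mix}.
\end{proof}

\section{Main Results}
\begin{definition}\label{def:kappa}
The carry constant is
\[
\kappa_K=\sup\frac1m D(W_1+\dots+W_K),
\]
where the supremum is over all $m\ge1$ and all independent $W_1,\dots,W_K$ in $\ZZ_q^m$ such that each $[W_i]_{r-1}$ is uniform.
\end{definition}

Such a sum is uniform modulo $p^{r-1}$. So $\kappa_K\le1$, and $1-\kappa_K$ is the infimum of the entropy per coordinate of its top digit given its lower digits. Also $\kappa_K>0$. Indeed, take $m=1$ and each $W_i$ uniform on $\{0,\dots,p^{r-1}-1\}$. The first Fourier coefficient of this law is nonzero, so the sum is not uniform.

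\begin{theorem}\label{thm:two}
Let $q=p^2$. For every common cost constraint $(c,\tau)$, the capacity region of \eqref{eq:channel} is the set of nonnegative rate tuples with
\[
R_1+\dots+R_K\le\Phi(\kappa_K).
\]
Moreover, $0<\kappa_K\le\varepsilon_K<1$.
\end{theorem}

\begin{theorem}\label{thm:general}
Let $q=p^r$ with $r\ge2$. For every common cost constraint $(c,\tau)$,
\[
\Phi\Big(\frac{\kappa_K}{r-1}\Big)\le C_K\le\Phi(\varepsilon_K).
\]
The lower bound is achievable with any division of the sum rate among the users.
\end{theorem}

If $q=p^2$ and the constraint confines the inputs to $p\ZZ_q$, then $\Phi(\theta)=\theta$. Thus $\kappa_K$ is the sum capacity of that one channel, and Theorem \ref{thm:two} says that this number determines the capacity region for every other common cost constraint.

Both converses rest on the following inequality.

\begin{lem}\label{lem:sum}
Let $V_1,\dots,V_K$ be independent labelled vectors in $\ZZ_q^n$. Put $H_t=\frac1K\sum_iH([V_i]_t)$ and $G=\max_{1\le t\le r}\frac rtH_t$. Then
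\[
H(V_1+\dots+V_K)\ge(1-\theta)G+\theta H_r
\]
holds with $\theta=\varepsilon_K$. If $r=2$, it holds with $\theta=\kappa_K$.
\end{lem}
\begin{proof}
See Appendix \ref{app:sum}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:two} and \ref{thm:general}]
For $r=2$, Lemma \ref{lem:mix} with $\Delta=m$ gives $\kappa_K\le\varepsilon_K$. It remains to prove the direct part for all $r$, and the two converses.

Fix $X$ with $\EE c(X)\le\tau$ and write $g=g(X)$. Fix $W_1,\dots,W_K$ as in Definition \ref{def:kappa}, with $D(\sum_iW_i)=\kappa m$. Fix integers $n_0\ge1$ and $k\ge0$ such that
\[
\rho:=\frac{km}{n_0}\le\frac{H(X)-g}{r-1}.
\]
We show that every tuple with sum at most $g+\kappa\rho$ is achievable. Taking the supremum over $\rho$, $\kappa$ and $X$ then gives $\Phi(\kappa_K/(r-1))$.

We may assume $g/r+\rho>0$. If $t$ attains the minimum defining $g$, then $H(X)\le tg/r+r-t$. Hence $H(X)-g\le(r-t)(1-g/r)$, and so $g/r+\rho\le1$.

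\textbf{Codebook Construction:}
Let $n=n_0N$ and $l=\lfloor n(g/r+\rho)-\sqrt n\rfloor$, with $N$ large. Let $A_i=(X^{n_0},W_i^k)$, with the two parts independent. We have
\begin{align*}
tl&\le n\big(H([X]_t)+t\rho\big)=NH([A_i]_t),\qquad 1\le t<r,\\
rl&\le n\big(H(X)+(r-1)\rho\big)\le NH(A_i),
\end{align*}
where the second line uses $\rho\le H(X)-g$. By Lemma \ref{lem:hash}, almost all pairs of homomorphisms $\pi':\ZZ_q^n\to\ZZ_q^l$ and $\pi'':\ZZ_q^{kmN}\to\ZZ_q^l$ satisfy
\begin{equation}\label{eq:cover}
D(\pi''W_i^{kN}-\pi'X^n)=o(n),\qquad i=1,\dots,K.
\end{equation}
A random $\pi'$ fails to be onto with probability at most $p^{l-n}$, which tends to $0$. Fix a pair that satisfies \eqref{eq:cover} and has $\pi'$ onto.

Given $W_i^{kN}$, let $V_i$ be uniform on $\{v\in\ZZ_q^n:\pi'v=\pi''W_i^{kN}\}$, independently of $X^n$. Thus $V_i$ ranges over a union of cosets of the group code $\ker\pi'$, which plays the role of the QGC bin. For $\rho=0$ it ranges over the group code itself.

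The law of $V_i-X^n$ is invariant under $\ker\pi'$, so \eqref{eq:cover} gives $D(V_i-X^n)=o(n)$. Lemma \ref{lem:round}, with $t=r$, couples $V_i-X^n$ with a uniform vector $S_i'$. Under this coupling, $V_i-S_i'$ differs from $X^n$ in $o(n)$ coordinates on average.

\textbf{Encoding:}
To convey $\mathbf u_i\in\ZZ_q^n$, encoder $i$ draws $V_i$ from its conditional law given $S_i'=\mathbf S_i-\mathbf u_i$. It sends $\mathbf X_i=V_i-(\mathbf S_i-\mathbf u_i)$. Since $\mathbf S_i-\mathbf u_i$ is uniform, $V_i$ has the law constructed above whatever $\mathbf u_i$ is, and the expected cost per symbol is at most $\tau+o(1)$.

\textbf{Decoding and Error Analysis:}
The receiver observes $\sum_i\mathbf u_i+\sum_iV_i$. This is an additive-noise channel on $\ZZ_q^n$, with noise entropy
\[
H\Big(\sum_iV_i\Big)\le\log|\ker\pi'|+kN\,H\Big(\sum_iW_i\Big)=r(n-l)+n\rho(r-\kappa).
\]
Its capacity is therefore at least $rl-n\rho(r-\kappa)=n(g+\kappa\rho)-o(n)$. Any one user can approach this rate by coding over many blocks while the others keep $\mathbf u_i=0$. Time sharing gives every division of the rate. The empirical costs concentrate over the blocks. We can therefore count excess cost as an error, and then fix the encoders' randomness.

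\textbf{Converse:}
Take any sequence of codes that achieves $(R_1,\dots,R_K)$. Now let $V_i=\mathbf X_i+\mathbf S_i$, labelled by $M_i$. These labelled vectors are independent. By Fano's inequality,
\begin{equation}\label{eq:fano}
\sum_iR_i\le r-\frac1nH\Big(\sum_iV_i\Big)+o(1).
\end{equation}
Given $M_i$, the vector $\mathbf S_i=V_i-\mathbf X_i$ is uniform. Therefore
\begin{equation}\label{eq:profile}
H([V_i]_t)\ge nt-\sum_{j=1}^nH([X_{ij}]_t),\qquad 1\le t\le r,
\end{equation}
where the entropies on the right are unconditional. Let $X$ have the average of the laws of the $nK$ symbols $X_{ij}$. Then $\EE c(X)\le\tau+o(1)$, and concavity of entropy gives $H_t\ge n(t-H([X]_t))$. Hence $G\ge n(r-g(X))$ and $H_r\ge n(r-H(X))$. Lemma \ref{lem:sum} and \eqref{eq:fano} give
\[
\sum_iR_i\le(1-\theta)g(X)+\theta H(X)+o(1).
\]
Passing to a subsequence on which the law of $X$ converges yields $\sum_iR_i\le\Phi(\theta)$.
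\end{proof}

We can now say when the group-code rate can be exceeded. Define the single-letter quantity
\[
\theta^*=\max\{\theta\in[0,1]:\Phi(\theta)=\Phi(0)\}.
\]

\begin{corollary}\label{cor:main}
Fix $q=p^r$ and a common cost constraint $(c,\tau)$.
\begin{enumerate}
\item We have $C_K-\Phi(0)\le\varepsilon_K\big(\Phi(1)-\Phi(0)\big)$. Hence $C_K\to\Phi(0)$. Also, for any $K\ge2$, the single-user bound is achievable only if group codes achieve it.
\item If $\theta^*=0$, then $C_K>\Phi(0)$ for every $K$.
\item If $\theta^*>0$, then the capacity region is $\sum_iR_i\le\Phi(0)$ whenever $\varepsilon_K\le\theta^*$, and hence for all large $K$. For $r=2$, this is the capacity region if and only if $\kappa_K\le\theta^*$.
\item If $c$ is one-to-one, then $\theta^*>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first three parts follow from the theorems, the convexity and monotonicity of $\Phi$, the bound \eqref{eq:rate}, and $\kappa_K>0$.

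Let $c$ be one-to-one. If $\tau=\min c$ or $\Phi(0)=r$, then $\Phi$ is constant and $\theta^*=1$. Otherwise some feasible law has full support, and $0<\Phi(0)<r$. The functions $f_t(X)=\frac rtH([X]_t)$ are concave in the law of $X$. By the minimax theorem there is a probability vector $(w_1,\dots,w_r)$ such that $F=\sum_tw_tf_t$ has maximum $\Phi(0)$ over the feasible laws. Since $(1-w_r)g+w_rH\le F$, we get $\theta^*\ge w_r$.

Suppose that $w_r=0$, and let $t<r$ be the largest index with $w_t>0$. Let $X^*$ attain $\Phi(0)$. Then $F(X^*)=g(X^*)$, so $X^*$ maximizes $F$ and $f_t(X^*)=\Phi(0)$. Note that $F$ depends only on the law of $[X]_t$.

We claim that $X^*$ is almost surely the cheapest element of its class modulo $p^t$. If not, replacing it by that element lowers the cost strictly and leaves $F$ unchanged. We could then mix in a little of the uniform law, for which $F=r$, and increase $F$ while staying feasible. This proves the claim. It follows that
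\[
H(X^*)=H([X^*]_t)=\tfrac tr\,\Phi(0)<g(X^*),
\]
which contradicts $g\le H$. So $w_r>0$.
\end{proof}

\section{An Example}
Let $q=4$. We first bound the carry constant for two users.

\begin{lem}\label{lem:z4}
Independent labelled vectors $A,B$ in $\ZZ_4^m$ satisfy
\begin{equation}\label{eq:z4}
4H(A+B)\ge H(A)+2H(B)+2H([A]_1).
\end{equation}
Moreover, $1/2\le\kappa_2\le3/4$.
\end{lem}
\begin{proof}
Each of $A+B$ and $A-B$ determines $[A+B]_1$. Together they determine $2A$, and hence $[A]_1$. Therefore
\begin{align*}
H(A+B)+H(A-B)&\ge H(A+B,A-B)+H([A+B]_1)\\
&\ge H([A]_1)+H(A+B\mid[A]_1)+H([A]_1)\ \ge\ 2H([A]_1)+H(B).
\end{align*}
Combining this with \eqref{eq:SD} gives \eqref{eq:z4}. If $A$ and $B$ are uniform modulo $2$, the right side of \eqref{eq:z4} is at least $5m$, so $\kappa_2\le3/4$. The sum of two independent fair bits has entropy $3/2$, so $\kappa_2\ge1/2$.
\end{proof}

The example in \cite{HSP} uses two cost functions: $c_1(x)$ is the low bit of $x$ and $c_2(x)$ is the high bit. We charge every user for both.

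\begin{example}\label{ex}
Let $c=ac_1+c_2$ with $a>1$, so that the symbols $0,1,2,3$ cost $0,a,1,a+1$. Let $0<\tau<(a+1)/2$, and put $\delta=\tau/(a+1)$.
\end{example}

\begin{proposition}
In Example \ref{ex}, $\Phi(0)=2h_b(\delta)<\Phi(1)$. The $K$-user capacity region is
\[
R_1+\dots+R_K\le 2h_b(\delta)
\]
if and only if $a\le2/\kappa_K-1$. For two users, this holds when $a\le5/3$ and fails when $a>3$.
\end{proposition}
\begin{proof}
Let $\alpha_0$ and $\alpha_1$ be the means of the low and high bits of $X$. The constraint is $a\alpha_0+\alpha_1\le\tau$. We have
\begin{equation}\label{eq:bits}
(1-\theta)g(X)+\theta H(X)\le(2-\theta)h_b(\alpha_0)+\theta h_b(\alpha_1),
\end{equation}
with equality when the bits are independent and $\alpha_0\le\alpha_1\le1/2$. Taking $\alpha_0=\alpha_1=\delta$ gives $\Phi(0)\ge2h_b(\delta)$. At $\theta=2/(a+1)$, the right side of \eqref{eq:bits} is
\[
2\,\frac{a\,h_b(\alpha_0)+h_b(\alpha_1)}{a+1}\le2h_b\Big(\frac{a\alpha_0+\alpha_1}{a+1}\Big)\le2h_b(\delta).
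\]
So $\Phi$ equals $2h_b(\delta)$ on $[0,2/(a+1)]$.

For $\theta>2/(a+1)$, take independent bits with $\alpha_0=\delta-z$ and $\alpha_1=\delta+az$, for small $z\ge0$. The derivative of \eqref{eq:bits} at $z=0$ is $h_b'(\delta)(\theta(a+1)-2)>0$. Hence $\theta^*=2/(a+1)<1$. Now apply part 3 of Corollary \ref{cor:main} and Lemma \ref{lem:z4}.
\end{proof}

\begin{remark}
Example 1 of \cite{HSP} has two users with unequal constraints, $\EE c_1(X_1)=\EE c_2(X_2)=0$. Lemma 4 of that paper states that the sum rate $1$ is achievable. This is not correct. The bounds \eqref{eq:fano} and \eqref{eq:profile} do not need equal costs. Here they give $H([V_1]_1)\ge n-o(n)$ and $H(V_i)\ge n-o(n)$ for $i=1,2$. By \eqref{eq:z4}, $H(V_1+V_2)\ge5n/4-o(n)$, so every code has $R_1+R_2\le3/4$. With the stated choice of $W_1$ and $W_2$, the formula in Theorem 1 of \cite{HSP} evaluates to $2-3/2=1/2$. That value is still above the bound $0.32$ reported there for the Gel'fand--Pinsker scheme.
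\end{remark}

\section{Conclusion}
For the dirty MAC over $\ZZ_{p^2}$ with a common cost constraint, one constant determines the capacity region for all costs. Over every $\ZZ_{p^r}$, and for one-to-one costs, the gap between group codes and the single-user bound belongs entirely to the channel once there are enough users. Three questions are not settled here: the value of $\kappa_K$, in particular whether $\kappa_2=1/2$ over $\ZZ_4$; the capacity for $r\ge3$ when the bounds of Theorem \ref{thm:general} differ; and the capacity under unequal constraints.

\appendices
\section{Proofs of Lemmas \ref{lem:hash} and \ref{lem:round}}\label{app:tools}
\begin{proof}[Proof of Lemma \ref{lem:hash}]
Let $L=\min_u\{NH([A]_u)+\log|p^u\mathcal B|\}$. The claim is that $H(\pi A^N)=L+o(N)$. For every $\pi$, the vector $[A^N]_u$ determines $\pi A^N$ modulo $p^u\mathcal B$, so $H(\pi A^N)\le L$. By Markov's inequality, it suffices to show that the average of $H(\pi A^N)$ over a uniformly random $\pi$ is at least $L-o(N)$.

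Fix $\gamma>0$. Given the labels, call $x$ typical if, for each $u$, the conditional probability that $[A^N]_u=[x]_u$ lies between $p^{-N(H([A]_u)+\gamma)}$ and $p^{-N(H([A]_u)-\gamma)}$. The vector $A^N$ is typical with probability tending to one. For a typical $x$, at most $p^{N(H(A)-H([A]_u)+2\gamma)}$ typical vectors $x'$ agree with $x$ modulo $p^u$.

Let $u\le s$ be the largest index for which $x'$ and $x$ agree modulo $p^u$. Then $\pi(x'-x)$ is uniform on $p^u\mathcal B$, so it vanishes with probability $1/|p^u\mathcal B|$. The expected number of typical $x'$ with $\pi x'=\pi x$ is therefore at most $(s+1)p^{NH(A)-L+2\gamma N}$. We condition on whether $A^N$ is typical and apply Jensen's inequality, which gives
\[
H(A^N\mid\pi A^N,\pi)\le NH(A)-L+2\gamma N+o(N).
\]
Hence $H(\pi A^N\mid\pi)\ge L-2\gamma N-o(N)$, and $\gamma$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:round}]
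Marton's inequality \cite{Marton} states that a law $P$ on sequences of length $m$ can be coupled with any product law $Q$ so that the expected Hamming distance is at most $\sqrt{m\,\mathrm{KL}(P\|Q)/2}$, with the divergence in nats. For each value of the label, apply it to the law of $[A]_t$ and the uniform law. By Jensen's inequality, the overall expected distance is $o(N)$.

Let $\tilde A$ agree with $A$ at the coordinates where the two residues agree. At the other coordinates, let it equal the new residue. Then $\tilde A-A$ has $O(N)$ coordinates, of which $o(N)$ are nonzero on average. Subadditivity and concavity of entropy give $H(\tilde A-A)=o(N)$.
\end{proof}

\section{Proof of Lemma \ref{lem:mix}}\label{app:mix}
\begin{proof}
For independent labelled vectors $Z$ and $B$ in $\ZZ_{p^s}^m$, put
\[
I_Z(B)=I(B;Z+B)=D(Z)-D(Z+B).
\]
Fix $J$ with $\beta_J<1$. Fix $A$ with $[A]_1$ uniform and $D(A)\le\Delta$. We shall prove that every labelled $Z$ independent of $A$ satisfies
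\begin{equation}\label{eq:step}
D(Z)\le\lambda_JI_Z(A)+\beta_J\Delta.
\end{equation}
This implies the lemma. Indeed, let $D_i=D(A_1+\dots+A_i)$, and apply \eqref{eq:step} with $Z=A_1+\dots+A_{i-1}$ and $A=A_i$. We obtain
\[
D_i-\beta_J\Delta\le(1-1/\lambda_J)(D_{i-1}-\beta_J\Delta).
\]
Iterating from $D_1\le\Delta$ and taking the infimum over $J$ gives $D_K\le\varepsilon_K\Delta$.

\textit{Step 1: splitting $Z$.}
Let $Z'$ be an independent copy of $Z$. Let $Z^-=Z-Z'$, carrying the labels of $Z$ and $Z'$. Let $Z^+$ be the vector $Z$, labelled by those two labels and by $Z-Z'$. The chain rule gives
\begin{equation}\label{eq:split}
D(Z^+)+D(Z^-)=2D(Z).
\end{equation}
For integers $j$ and $j'$, the vectors $Z+jA$ and $Z'+j'A$ are conditionally independent given $A$. Hence
\[
I(A;\,Z+jA,\,Z'+j'A)\le I_Z(jA)+I_Z(j'A).
\]
When $j'=j$, the left side equals $I(A;Z+jA\mid Z-Z')=I_{Z^+}(jA)$. For any $j'$, the two observations determine their difference $Z^-+(j-j')A$. Therefore
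\begin{equation}\label{eq:dil}
I_{Z^+}(jA)\le2I_Z(jA),\qquad I_{Z^-}\big((j-j')A\big)\le I_Z(jA)+I_Z(j'A).
\end{equation}
Define $\mu_0(Z)=I_Z(A)$, and $\mu_k(Z)=\max_{|j|\le2^{k-1}}I_Z(jA)$ for $k\ge1$. Each of $-1,0,1$ is a difference of two elements of $\{0,1\}$. For $k\ge1$, each integer of absolute value at most $2^k$ is a difference of two integers of absolute value at most $2^{k-1}$. So \eqref{eq:dil} gives, for all $k\ge0$,
\begin{equation}\label{eq:mu}
\mu_k(Z^+)\le2\mu_k(Z),\qquad\mu_{k+1}(Z^-)\le2\mu_k(Z).
\end{equation}

\textit{Step 2: removing the dilates.}
We show, for $k=d,d-1,\dots,0$ in turn, that every $Z$ satisfies
\begin{equation}\label{eq:ind}
D(Z)\le r(J+1)^{d-k}\mu_k(Z)+(d-k)2^{-J}\Delta .
\end{equation}
The case $k=0$ is \eqref{eq:step}.

For $k=d$, take independent copies $A^{(0)},\dots,A^{(s-1)}$ of $A$, and put $U=\sum_up^uA^{(u)}$. The copies $A^{(0)},\dots,A^{(u-1)}$ determine $[U]_u$. Given them, the next base-$p$ digit of $U$ is uniform, because $[A^{(u)}]_1$ is. Thus $U$ is uniform. By \eqref{eq:KV} and $p^{r-1}\le2^{d-1}$,
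\[
D(Z)=I_Z(U)\le\sum_{u=0}^{s-1}I_Z(p^uA)\le r\mu_d(Z).
\]

Now suppose that \eqref{eq:ind} holds for $k+1$, and write it as $D\le\lambda\mu_{k+1}+\xi$, with $\lambda\ge1$ and $\xi\ge0$. Put $Z_0=Z$ and $Z_{i+1}=Z_i^+$. Iterating \eqref{eq:split} gives
\[
D(Z)=\sum_{i=0}^{J-1}2^{-i-1}D(Z_i^-)+2^{-J}D(Z_J).
\]
By the hypothesis and \eqref{eq:mu}, $D(Z_i^-)\le\lambda2^{i+1}\mu_k(Z)+\xi$. For the last term,
\[
D(Z_J)=I_{Z_J}(A)+D(Z_J+A)\le2^J\mu_k(Z)+\Delta .
\]
Adding these bounds gives $D(Z)\le(\lambda J+1)\mu_k(Z)+\xi+2^{-J}\Delta$. Since $\lambda J+1\le\lambda(J+1)$, this proves \eqref{eq:ind} for $k$.
\end{proof}

\section{Proof of Lemma \ref{lem:sum}}\label{app:sum}
\begin{proof}
We may assume that $H([V_i]_t)=H_t$ for all $i$ and $t$. To see this, take $K$ independent copies of the whole tuple, and replace $V_i$ by
\[
\big(V_i^{(1)},V_{i+1}^{(2)},\dots,V_{i+K-1}^{(K)}\big),
\]
with subscripts modulo $K$. The new vectors are independent and have equal entropies modulo each $p^t$. Both sides of the desired inequality are multiplied by $K$.

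Put $V=\sum_iV_i$. Let $\eta_u=H_u-H_{u-1}$, where $H_0=0$. This is the entropy of the $u$th digit of $V_i$ given its lower digits.

\textit{Case 1: $\theta=\varepsilon_K$.}
Define
\[
\Omega=\max_{1\le t\le t'\le r}\ \sum_{u=t}^{t'}(\eta_t-\eta_u)\ \ge0 .
\]
If $t$ maximizes $H_t/t$, then $\eta_t\ge H_t/t$. Hence $G\le H_t+(r-t)\eta_t\le H_r+\Omega$. It therefore suffices to prove
\begin{equation}\label{eq:Omega}
H(V)\ge H_r+(1-\varepsilon_K)\Omega .
\end{equation}
This is clear if $\Omega=0$. Otherwise, let $(t,t')$ attain $\Omega$, and put $s=t'-t+1$. Let
\[
A_i=\big([V_i]_{t'}-[V_i]_{t-1}\big)/p^{t-1}\in\ZZ_{p^s}^n,
\]
and add $[V_i]_{t-1}$ to the label of $A_i$. Then $H([A_i]_u)=\eta_t+\dots+\eta_{t+u-1}$ for $1\le u\le s$. By the chain rule,
\begin{align}
H(V)&=H([V]_{t-1})+H([V]_{t'}\mid[V]_{t-1})+H(V\mid[V]_{t'})\nonumber\\
&\ge H_{t-1}+H\Big(\sum_iA_i\Big)+(H_r-H_{t'}).\label{eq:chain}
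\end{align}
Here the middle term was conditioned further on all the $[V_i]_{t-1}$, and the outer terms on $V_2,\dots,V_K$.

Let $m=\lfloor N\eta_t\rfloor$, and let $\pi:\ZZ_{p^s}^{nN}\to\ZZ_{p^s}^m$ be a uniformly random homomorphism. Its reduction modulo $p$ is a uniformly random homomorphism to $\ZZ_p^m$. Applying Lemma \ref{lem:hash} to both, we can fix $\pi$ so that, for all $i$,
\[
D(\pi A_i^N)\le N\Omega+o(N),\qquad D([\pi A_i^N]_1)=o(N).
\]
Round each $\pi A_i^N$ by Lemma \ref{lem:round} so that it is uniform modulo $p$, and apply Lemma \ref{lem:mix}. This gives
\[
NH\Big(\sum_iA_i\Big)\ge H\Big(\sum_i\pi A_i^N\Big)\ge sm-\varepsilon_KN\Omega-o(N).
\]
Hence $H(\sum_iA_i)\ge s\eta_t-\varepsilon_K\Omega$. Since $s\eta_t=H_{t'}-H_{t-1}+\Omega$, substitution in \eqref{eq:chain} proves \eqref{eq:Omega}.

\textit{Case 2: $r=2$ and $\theta=\kappa_K$.}
If $\eta_1\le\eta_2$, then $G=H_2$ and the claim is clear. Otherwise $G=2\eta_1$. We split each vector into a nearly uniform part and a part to which Definition \ref{def:kappa} applies.

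Let $l=\lfloor N\eta_2\rfloor$ and $m=\lfloor N(\eta_1-\eta_2)\rfloor$. Let $(U_i,W_i)$ be the image of $V_i^N$ under a uniformly random homomorphism to $\ZZ_q^l\times\ZZ_q^m$, the same for all $i$. Then $(U_i,[W_i]_1)$ is the image of $V_i^N$ under a uniformly random homomorphism to $\mathcal B=\ZZ_q^l\times\ZZ_p^m$. This group satisfies
\[
\log|\mathcal B/p\mathcal B|=l+m\le NH_1,\qquad\log|\mathcal B|=2l+m\le NH_2 .
\]
By Lemma \ref{lem:hash}, we can fix the homomorphism so that $D(U_i,[W_i]_1)=o(N)$ for all $i$. Thus $H(U_i)=2l-o(N)$ and $H([W_i]_1\mid U_i)=m-o(N)$.

Regard $U_i$ as part of the label of $W_i$, and round $W_i$ so that it is uniform modulo $p$. Given all the labels, the rounded vectors are independent, so Definition \ref{def:kappa} applies to them for each value of the labels. Therefore
\begin{align*}
NH(V)&\ge H\Big(\sum_iU_i\Big)+H\Big(\sum_iW_i\,\Big|\,U_1,\dots,U_K\Big)\\
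&\ge2l+(2-\kappa_K)m-o(N).
\end{align*}
Dividing by $N$ and letting $N\to\infty$ gives
\[
H(V)\ge2\eta_2+(2-\kappa_K)(\eta_1-\eta_2)=(1-\kappa_K)G+\kappa_KH_2 .\qedhere
\]
\end{proof}

\end{document}
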